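\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\tb}{\widetilde{\mathbf{b}}}

\begin{document}

\title{\bf A Short Proof of the Convergence of Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Residual networks (ResNets) can be made very deep, so it is natural to ask when they have a limit as the depth grows. Huang and Zhang proved that ReLU ResNets converge pointwise under two summability conditions on the filter masks and biases. Their proof uses activation domains and infinite products of matrices. We give a proof of a few lines that uses neither. The input of every residual block is nonnegative, so the block moves it by no more than the size of the residual. The successive differences of the hidden states are therefore summable. The same argument gives uniform convergence with an error bound, and it requires no bound on the depths, inner widths or filter sizes of the blocks.

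\medskip
\noindent{\bf Keywords:} residual networks, ReLU, shortcut connections, convolution, uniform convergence
\end{abstract}

\section{Introduction}

Much of the progress of deep learning has come from architectures that remain trainable as layers are added. A leading example is the Residual Network (ResNet) of He, Zhang, Ren and Sun \cite{He1,He2}, in which each block adds a correction to its input through a shortcut connection. Since such networks may have hundreds of blocks, one would like conditions on the parameters under which the function they compute has a limit as the depth tends to infinity.

Xu and Zhang gave such conditions for ReLU networks of fixed width \cite{XZ1} and for convolutional networks of increasing width \cite{XZ2}. Huang and Zhang \cite{HZ} then treated ResNets with multiple channels. Their main result, \cite[Theorem 6.2]{HZ}, says that a ResNet converges pointwise if two series formed from its filter masks and biases converge. They split the input cube into activation domains and compute the affine function that the network equals on each domain. Its linear part converges by a theorem on infinite products of matrices \cite[Theorem 4.3]{XZ1}, and its constant part converges by a separate Cauchy estimate. Convolutions are handled through block Toeplitz matrices and the Riesz--Thorin theorem.

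We know of no other proof of this theorem, although there are several related results. The matrix product method was carried over to the leaky ReLU in \cite{HXZ}. Lipschitz estimates were used in \cite{HXZ,XZ3} to prove uniform convergence when the deep layers are contractions with a common ratio less than one, which excludes blocks that approach the identity. Combettes and Pesquet \cite{CP} regarded activation functions as proximity operators, the ReLU being the projection onto the nonnegative orthant, and studied the limits of networks with a periodic structure. Recently, Shu, Jia, Meng and Xu \cite{SJMX} used the theory of nonlinear Lipschitz operators to study compositions of blocks at summable distances from a generalized projection.

Our proof starts from the observation that the input $\bfu$ of a residual block is the output of a ReLU $\sigma$, and is thus nonnegative. Hence $\|\sigma(\bfu+\bfv)-\bfu\|\le\|\bfv\|$ for every residual $\bfv$, whichever neurons are active. This has the following consequences.
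\begin{enumerate}
\item No formula for the network is needed. Activation domains, activation matrices and infinite products of matrices do not appear, and one scalar recursion accounts for both weights and biases.
\item The proof is self-contained. The most advanced tool in it is H\"older's inequality, which is applied directly to the convolution.
\item The conclusion is stronger than that of \cite{HZ}: the convergence is uniform, with an explicit rate. The three boundedness assumptions made there on the architecture can be dropped.
\end{enumerate}

Each ingredient is standard, and our contribution is to notice that together they suffice. Writing a deep state as a telescoping sum is the idea of \cite{He2}, where the last ReLU of each block is removed to make the terms equal to the residuals. We keep that ReLU and use its projection property, as in \cite{CP}, to bound the terms by the residuals. The growth estimate is the discrete Gr\"onwall argument. Summing displacements is the usual way to prove convergence of compositions of maps near the identity; see, for example, \cite{Gill}. The bound for convolutions is \cite[Lemma 6.1]{HZ}, which we reprove by the classical argument for Schur's test (cf.\ \cite[Theorem 6.18]{Folland}).

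Sections \ref{sec:conv} and \ref{sec:net} contain only definitions. Section \ref{sec:general} proves convergence for general networks with shortcut connections, and Section \ref{sec:resnet} deduces the theorem for ResNets.

\section{Multi-Channel Convolution with Zero Padding}\label{sec:conv}

Fix an image size $d$ and put $G:=\{1,\dots,d\}^2$. An image $\bfu\in\bR^{d\times d\times c}$ consists of $c$ channels $u_1,\dots,u_c:G\to\bR$, each extended by zero to $\mathbb{Z}^2$. A filter mask $\bfw$ of size $2f+1$ from $c$ channels to $c'$ channels is a family of real numbers $w_{i,j}(h)$, where $1\le i\le c'$, $1\le j\le c$ and $h\in\{-f,\dots,f\}^2$. The convolution $\bfu*\bfw\in\bR^{d\times d\times c'}$ is given by
\begin{equation}\label{eq:conv}
(\bfu*\bfw)_i(r):=\sum_{j,h}w_{i,j}(h)\,u_j(r-h),\qquad r\in G,\quad 1\le i\le c'.
\end{equation}
For $1\le p\le\infty$, let $\|\bfu\|_p$ be the $\ell^p$ norm of all the entries of $\bfu$. As in \cite{HZ}, the size of a mask is measured by
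\begin{equation}\label{eq:kappa}
\kappa_p(\bfw):=\kappa_1(\bfw)^{1/p}\,\kappa_\infty(\bfw)^{1-1/p},\qquad 1<p<\infty,
\end{equation}
where
\[
\kappa_1(\bfw):=\max_j\sum_{i,h}|w_{i,j}(h)|,\qquad
\kappa_\infty(\bfw):=\max_i\sum_{j,h}|w_{i,j}(h)|.
\]
For a bias $\bfb\in\bR^{c'}$, we denote by $\tb$ the image whose $i$-th channel equals $b_i$ throughout $G$. Thus $\|\tb\|_p=d^{2/p}\|\bfb\|_p$.

\section{Residual Networks and Shortcut Connections}\label{sec:net}

Let $\sigma(t):=\max(t,0)$ be the ReLU function, applied to vectors and images entry by entry.

\subsection{General Networks with Shortcut Connections}

A network with $n$ residual blocks maps an input $\bfx\in\bR^{d_{in}}$ to an output $\bfy^{(n)}\in\bR^{d_{out}}$ through hidden states $\bfx^{(0)},\dots,\bfx^{(n)}\in\bR^{d_{res}}$:
\begin{equation}\label{eq:net}
\begin{aligned}
\bfx^{(0)}&:=\sigma(\bfW_s\bfx+\bfb_s)&&\text{(sampling layer)},\\
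\bfx^{(k)}&:=\sigma\bigl(\bfx^{(k-1)}+F_k(\bfx^{(k-1)})\bigr),\quad 1\le k\le n&&\text{(residual blocks)},\\
\bfy^{(n)}&:=\bfW_o\bfx^{(n)}+\bfb_o&&\text{(output layer)}.
\end{aligned}
\end{equation}
The residual $F_k:\bR^{d_{res}}\to\bR^{d_{res}}$ has $q_k\ge1$ layers, with arbitrary inner widths. It is defined by $F_k(\bfu):=\bfv_{q_k}$, where
\begin{equation}\label{eq:branch}
\bfv_1:=\bfW^{(k)}_1\bfu+\bfb^{(k)}_1,\qquad
\bfv_m:=\bfW^{(k)}_m\sigma(\bfv_{m-1})+\bfb^{(k)}_m,\quad 2\le m\le q_k.
\end{equation}
The weight matrices and bias vectors do not depend on $n$. We say that the network converges if the functions $\bfx\mapsto\bfx^{(n)}$ and $\bfx\mapsto\bfy^{(n)}$ converge as $n\to\infty$.

\subsection{Convolutional Residual Networks}\label{sec:cnn}

The ResNet of \cite{HZ} is the following special case of \eqref{eq:net}. The input lies in $\bR^{d\times d\times c_{in}}$ and the hidden states lie in $\bR^{d\times d\times c_{res}}$. The affine maps in the sampling layer and in \eqref{eq:branch} are
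\[
\bfx\mapsto\bfx*\bfw_s+\tb_s\qquad\text{and}\qquad \bfu\mapsto\bfu*\bfw^{(k)}_m+\tb^{(k)}_m,
\]
respectively. The linear map $\bfW_o$ averages each channel over $G$ (global average pooling) and multiplies the resulting vector by a fixed matrix.

\section{Convergence of Networks with Shortcut Connections}\label{sec:general}

Give each space $\bR^l$ a monotone norm, that is, one for which $\|\bfu\|\le\|\bfv\|$ whenever $|u_i|\le|v_i|$ for all $i$. Every $\ell^p$ norm is monotone. Matrices carry the induced operator norms, and an empty product equals $1$.

If $s\ge0$ and $t\in\bR$, then $\sigma(s+t)-s=\max(t,-s)$ lies between $0$ and $t$. By monotonicity of the norm,
\begin{equation}\label{eq:key}
\|\sigma(\bfu+\bfv)-\bfu\|\le\|\bfv\|\qquad\text{for all $\bfv$ and all $\bfu$ with nonnegative entries}.
\end{equation}
Taking $\bfu=\mathbf{0}$ gives $\|\sigma(\bfv)\|\le\|\bfv\|$.

\begin{theorem}\label{thm:general}
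For $k\ge1$, put
\[
\alpha_k:=\prod_{m=1}^{q_k}\|\bfW^{(k)}_m\|,\qquad
\beta_k:=\sum_{m=1}^{q_k}\Bigl(\prod_{l=m+1}^{q_k}\|\bfW^{(k)}_l\|\Bigr)\|\bfb^{(k)}_m\|,\qquad
\varepsilon_k:=\alpha_k+\beta_k.
\]
If $S:=\sum_{k\ge1}\varepsilon_k<\infty$, then the network \eqref{eq:net} converges uniformly on every bounded set of inputs. The limit $\bfx^{(\infty)}$ of the hidden states satisfies
\begin{equation}\label{eq:rate}
\|\bfx^{(\infty)}-\bfx^{(n)}\|\le e^{S}\bigl(1+\|\bfx^{(0)}\|\bigr)\sum_{k>n}\varepsilon_k,\qquad n\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Put $\bfv_0:=\bfu$ in \eqref{eq:branch}. Since $\sigma$ does not increase norms, we have $\|\bfv_m\|\le\|\bfW^{(k)}_m\|\,\|\bfv_{m-1}\|+\|\bfb^{(k)}_m\|$ for $1\le m\le q_k$. Iterating gives $\|F_k(\bfu)\|\le\alpha_k\|\bfu\|+\beta_k$.

Each state $\bfx^{(k-1)}$ is an output of $\sigma$, so its entries are nonnegative. By \eqref{eq:key},
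\begin{equation}\label{eq:step}
\|\bfx^{(k)}-\bfx^{(k-1)}\|\le\|F_k(\bfx^{(k-1)})\|\le\varepsilon_k\bigl(1+\|\bfx^{(k-1)}\|\bigr).
\end{equation}
In particular, $1+\|\bfx^{(k)}\|\le(1+\varepsilon_k)(1+\|\bfx^{(k-1)}\|)$. As $1+\varepsilon_k\le e^{\varepsilon_k}$, it follows that $1+\|\bfx^{(k)}\|\le e^S(1+\|\bfx^{(0)}\|)$ for all $k\ge0$. Substituting this into \eqref{eq:step} yields
\[
\|\bfx^{(k)}-\bfx^{(k-1)}\|\le e^S\bigl(1+\|\bfx^{(0)}\|\bigr)\,\varepsilon_k.
\]
The telescoping series $\sum_k(\bfx^{(k)}-\bfx^{(k-1)})$ therefore converges absolutely, and its tail obeys \eqref{eq:rate}. The convergence is uniform on bounded sets because $\|\bfx^{(0)}\|\le\|\bfW_s\|\,\|\bfx\|+\|\bfb_s\|$. The same holds for $\bfy^{(n)}$, which is a fixed affine function of $\bfx^{(n)}$.
\end{proof}

Theorem \ref{thm:general} contains Theorems 5.3 and 5.4 of \cite{HZ}, which give pointwise convergence on the unit cube when $\sum\alpha_k<\infty$, $\sum\beta_k<\infty$ and $\sup_kq_k<\infty$.\footnote{In the second condition of \cite[Theorem 5.4]{HZ}, the product depending on $m$ is printed outside the sum over $m$. We read it as in \cite[Theorem 5.3]{HZ}. The latter theorem has no separate sampling layer. On the unit cube this is the case $\bfW_s=I$, $\bfb_s=\mathbf{0}$, with the blocks numbered from $1$.} When every $q_k$ equals $1$, it gives the convergence theorem of \cite{XZ1} for ReLU networks whose weight matrices are summable perturbations of the identity and whose biases are summable.

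\section{Convergence of Convolutional Residual Networks}\label{sec:resnet}

To apply Theorem \ref{thm:general} to ResNets, it remains to bound the operator norm of a convolution.

\begin{lemma}\label{lem:conv}
For $1\le p\le\infty$, the convolution \eqref{eq:conv} satisfies $\|\bfu*\bfw\|_p\le\kappa_p(\bfw)\|\bfu\|_p$.
\end{lemma}

\begin{proof}
This is immediate if $p=\infty$ or $\bfw=\mathbf{0}$. Otherwise, H\"older's inequality with the weights $|w_{i,j}(h)|$ gives
\[
|(\bfu*\bfw)_i(r)|^p\le\kappa_\infty(\bfw)^{p-1}\sum_{j,h}|w_{i,j}(h)|\,|u_j(r-h)|^p.
\]
Because of the zero padding, $\sum_{r\in G}|u_j(r-h)|^p\le\|u_j\|_p^p$ for every $h$. Summing over $r$ and then over $i$, we obtain $\|\bfu*\bfw\|_p^p\le\kappa_\infty(\bfw)^{p-1}\kappa_1(\bfw)\|\bfu\|_p^p$.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
Let $1\le p\le\infty$, and consider the ResNet of Section \ref{sec:cnn} with filter masks $\bfw^{(k)}_m$ and biases $\bfb^{(k)}_m$. Put
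\[
A_k:=\prod_{m=1}^{q_k}\kappa_p(\bfw^{(k)}_m),\qquad
B_k:=\sum_{m=1}^{q_k}\Bigl(\prod_{l=m+1}^{q_k}\kappa_p(\bfw^{(k)}_l)\Bigr)\|\bfb^{(k)}_m\|_p.
\]
If
\begin{equation}\label{eq:cond}
\sum_{k=1}^\infty A_k<\infty\qquad\text{and}\qquad\sum_{k=1}^\infty B_k<\infty,
\end{equation}
then the ResNet converges uniformly on $[0,1]^{d\times d\times c_{in}}$. Moreover, the uniform error after $n$ blocks is at most $C\sum_{k>n}(A_k+B_k)$, where $C$ does not depend on $n$.
\end{theorem}

\begin{proof}
Use the $\ell^p$ norm on every space. Lemma \ref{lem:conv} and the identity $\|\tb\|_p=d^{2/p}\|\bfb\|_p$ give $\alpha_k\le A_k$ and $\beta_k\le d^{2/p}B_k$. Hence $\varepsilon_k\le d^{2/p}(A_k+B_k)$, and Theorem \ref{thm:general} applies.
\end{proof}

The conditions \eqref{eq:cond} are those of \cite[Theorem 6.2]{HZ}. Each series there has one more finite term, for the sampling layer, which does not affect its convergence. That theorem assumes in addition that the block depths, the channel numbers and the filter sizes are bounded, and it concludes pointwise convergence. It is thus a special case of Theorem \ref{thm:main}.

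Finally, the order of the error bound cannot be improved in general. Take $d=1$, a single channel, $q_k=1$ and $x^{(0)}=1$. Let block $k$ have bias $b_k\ge0$ and a mask that vanishes except for its central entry $a_k\ge0$. Then $A_k=a_k$, $B_k=b_k$, and all the states are at least $1$, so
\[
x^{(k)}-x^{(k-1)}=a_kx^{(k-1)}+b_k\ge A_k+B_k.
\]
These states diverge if either condition in \eqref{eq:cond} fails. If both hold, their error after $n$ blocks is at least $\sum_{k>n}(A_k+B_k)$.

\end{document}
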